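# Logarithmically Many Visible Units Identify a Grid Graphical Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many units of a pairwise binary graphical model on a grid can be hidden at random before its parameters are lost. The question comes from the experiments on adiabatic persistent contrastive divergence, which hide 20% or 50% of a grid in this way. On the $n\times n$ periodic grid the model has $3n^2$ parameters, so more than $2\log_2 n+1$ units must stay visible. We prove that this count is correct up to an additive constant. With high probability, the joint law of $\lceil 2\log_2 n\rceil+60$ randomly chosen units determines every field and coupling of a generic model, up to flips of hidden units, and the Fisher information is nonsingular. The proof evaluates the model at imaginary parameters, where marginalization becomes linear algebra over $\mathbb F_2$.

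## 1 Introduction

Graphical models with latent variables are usually fitted by maximizing the marginal likelihood of their visible units. Jang, Choi, Yi and Shin [1] introduced Adiabatic Persistent Contrastive Divergence (APCD) for this task and analyzed its convergence to stationary points. Their synthetic experiment draws random fields and couplings on a grid, hides a random 20% or 50% of the units, and learns from the rest. This raises a question that precedes any algorithm: *how far can the hiding go before the likelihood stops determining the parameters?*

Both fractions lie below the site percolation threshold, which is numerically about $0.59$. One might expect the parameters to be lost once the hidden units percolate, or at the latest once most hidden units are far from every visible one. We show that neither event matters. The threshold on the $n\times n$ periodic grid is
$$2\log_2 n+O(1)\quad\text{visible units}.$$
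Thus the visible law determines the whole model as soon as it has a constant factor more entries than the model has parameters. The identification is global, and it holds although a typical hidden unit is at distance $n^{1-o(1)}$ from the nearest visible one.

Earlier identifiability results keep the hidden units close to the observations. They cover latent class models [2], graphs with one hidden unit [3], binary latent variables with their own observed children [4], and graphs of large girth [5]. Tropical methods give the dimension of restricted Boltzmann machines and other Kronecker product models [6, 7], where hidden units interact directly with visible ones. For planar Ising models without fields, Galashin and Pylyavskyy [8] reconstruct reduced networks from boundary correlations. There $m$ boundary spins carry only $\binom m2$ parameters, so a grid needs order $n$ of them. We know of no published result that identifies a grid model from $o(n)$ units.

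Several ideas in the proof come from other fields. Haferkamp et al. [9] bound the rank of a Jacobian by evaluating it at Clifford circuits. Our imaginary parameters play that role, and our column maps are the Clifford maps of cluster-state computation [10]. The bound in [9] recovers only a fraction of the parameter count, whereas we need full rank. We obtain it by a second-order argument, Kilian's randomization of matrix products [11], and a diameter bound in the style of [12]. The passage from a rank statement with some slack to global uniqueness has a counterpart for secant varieties [13], with a different proof.

## 2 Preliminaries

### 2.1 Graphical model

**Grid model.** Let $U=\mathbb Z_n^2$, with nearest-neighbor edge set $E$ and neighborhoods $N(v)$. For $x\in\{0,1\}^U$ and $\theta\in\mathbb R^{3n^2}$, put
$$p_\theta(x)\propto e^{\theta(x)},\qquad \theta(x)=\sum_{i\in U}\theta_ix_i+\sum_{ij\in E}\theta_{ij}x_ix_j .$$
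A *feature* is a single vertex or an edge, viewed as a subset of $U$. We write $\mathcal F$ for the set of features, and $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ for $S\subseteq U$.

**Marginal likelihood.** The units in $V\subseteq U$ are visible, and those in $H=U\setminus V$ are hidden. For data drawn from $p_{\theta^\circ}$, the population marginal log-likelihood is $l(\theta)=\mathbb E_{\theta^\circ}\log p_\theta(X_V)$. If $\phi$ is the vector of statistics $x_i,\ x_ix_j$, the Fisher information of $X_V$ is $\operatorname{Cov}_\theta(\mathbb E_\theta[\phi(X)\mid X_V])$.

### 2.2 Identifiability

**Symmetries.** The visible law is unchanged by a flip $x_i\mapsto1-x_i$ of a hidden unit, and by a graph automorphism that fixes $V$ pointwise. A *symmetry* is a composition of these maps. The model is *generically identifiable* if, for Lebesgue-almost every $\theta$, the Fisher information is nonsingular and every parameter with the same visible law is the image of $\theta$ under a symmetry.

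**Separation.** Let $\mathcal Q$ be the complex span of $1$ and the $\chi_f$, $f\in\mathcal F$. Its elements are the functions $\theta(x)$ with complex coefficients and an added constant. For $\theta\in\mathcal Q$, define
$$(\mathsf M_\theta F)(y)=\sum_{x:\,x_V=y}F(x)e^{\theta(x)},\qquad y\in\{0,1\}^V .$$
We say that $V$ *separates* a family $\mathcal S$ of subsets of $U$ if the vectors $\mathsf M_\theta\chi_S$, $S\in\mathcal S$, are linearly independent for some $\theta\in\mathcal Q$. They are then independent off a proper algebraic subset in the exponentials of the coefficients of $\theta$. Enlarging $V$ preserves separation. For an edge $uv$, we use the family
$$\mathcal S_{uv}=\{f\triangle T:\ f\in\mathcal F\cup\{\emptyset\},\ T\subseteq\{u,v\}\}.$$

## 3 The identifiability threshold

### 3.1 Main result

**Theorem 1.** *Let $n$ be sufficiently large, and let $k=\lceil2\log_2n\rceil+60$.*

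*(a) If $V$ contains $k$ vertices at pairwise distance at least $(\log n)^7$, then the model is generically identifiable.*

*(b) If $2^{|V|}\le3n^2$, then the Fisher information is singular everywhere, and almost every $\theta$ shares its visible law with a continuum of other parameters.*

**Corollary 2.** *Let $V$ be a uniformly random set of any prescribed size at least $k$. With probability $1-o(1)$, uniformly in that size, the following holds for almost every $\theta^\circ$. The function $l$ has exactly $2^{|H|}$ global maximizers, namely the images of $\theta^\circ$ under flips of hidden units, and its Hessian is negative definite at each.*

In particular, each of these points is an isolated, exponentially stable equilibrium of $\dot\theta=\nabla l(\theta)$. This is the population version of the ODE that APCD tracks when its E step is the faster one [1].

We remark that the theorem is asymptotic and concerns the exact visible law. It does not bound the sample size or say that APCD reaches a global maximizer. Genericity is needed, as zero couplings show. The periodic boundary removes a real obstruction: at a hidden corner of degree two, the three parameters of the corner and the fields of its two neighbors affect the visible law through only three numbers.

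### 3.2 Proof sketch

The full proof is in the appendix. The first step shows that separation of every $\mathcal S_{uv}$ implies global identifiability. Two generic parameters with the same visible law are related by a local analytic map, and this map matches each visible unit with itself. Differentiating twice shows that the neighbors of a matched unit are also matched.

The second step takes $e^{\theta(x)}=\mathrm i^{\,x^\top Ax}$ for a binary matrix $A$ supported on the grid. Each $\mathsf M_\theta\chi_S$ is then essentially one character of $\mathbb F_2^k$, indexed by a *label* of $S$. Since $2^k=O(n^2)$, a random construction has many label collisions. If a dependence among colliding sets survived every perturbation of $\theta$, a certain sum of signs would vanish at nearly every vertex. We construct a random $A$ for which every such sum is nonzero on a fixed fraction of the grid.

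## 4 Conclusion

For randomly placed observations on a periodic grid, parameter counting gives the identifiability threshold up to a bounded number of units. The constant $60$ is not optimized. Whether the exact count already suffices for a nonsingular Fisher information remains open.

## References

[1] H. Jang, H. Choi, Y. Yi and J. Shin. Adiabatic persistent contrastive divergence learning. arXiv:1605.08174, 2016.

[2] E. S. Allman, C. Matias and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37, 2009.

[3] E. Stanghellini and B. Vantaggi. Identification of discrete concentration graph models with one hidden binary variable. arXiv:1009.4279.

[4] Y. Gu. Blessing of dependence: identifiability and geometry of discrete models with multiple binary latent variables. arXiv:2203.04403.

[5] A. Anandkumar and R. Valluvan. Learning loopy graphical models with latent variables: efficient methods and guarantees. *Annals of Statistics*, 41, 2013.

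[6] M. A. Cueto, J. Morton and B. Sturmfels. Geometry of the restricted Boltzmann machine. *Contemporary Mathematics*, 516, 2010.

[7] G. Montúfar and J. Morton. Dimension of marginals of Kronecker product models. arXiv:1511.03570.

[8] P. Galashin and P. Pylyavskyy. Ising model and the positive orthogonal Grassmannian. *Duke Mathematical Journal*, 169, 2020.

[9] J. Haferkamp, P. Faist, N. B. T. Kothakonda, J. Eisert and N. Yunger Halpern. Linear growth of quantum circuit complexity. arXiv:2106.05305.

[10] R. Raussendorf and H. J. Briegel. A one-way quantum computer. *Physical Review Letters*, 86, 2001.

[11] J. Kilian. Founding cryptography on oblivious transfer. In *Proceedings of STOC*, 1988.

[12] P. Diaconis and L. Saloff-Coste. Comparison techniques for random walk on finite groups. *Annals of Probability*, 21, 1993.

[13] A. Casarotti and M. Mella. From non-defectivity to identifiability. *Journal of the European Mathematical Society*, 25, 2023.

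[14] E. Artin. *Geometric Algebra*, Chapter III. Interscience, 1957.

# Appendix: Proof of Theorem 1

Section A develops three tools. Section B constructs the matrix $A$ and completes the proof.

## A Preliminary: separation, Gauss sums and column maps

### A.1 From separation to identifiability

**Proposition A.1.** *Let $n\ge5$ and $|V|\ge5$. If $V$ separates $\mathcal S_{uv}$ for every edge $uv$, then the model is generically identifiable.*

*Proof.* A *literal at $v$* is $x_v$ or $1-x_v$. For generic $\theta$, the map $\mathsf M_\theta$ is injective on each of the following spaces.

**(C1)** For an edge $uv$, the span of the products of a function of $(x_u,x_v)$ with an element of $\mathcal Q$.

**(C2)** For a literal $\ell$ at $v$, the products of $\ell$ with a function of $x_{N(v)}$.

For (C1) this is the hypothesis. For (C2), the grid is 4-connected, so Menger's theorem gives four paths from $v$ to $V\setminus\{v\}$ that share only $v$ and have no interior vertex in $V$. Each contains exactly one neighbor of $v$. Let $\theta$ be the sum of $\chi_e$ over the path edges $e$ not containing $v$. For $S\subseteq N(v)$, the vector $\mathsf M_\theta(\ell\chi_S)$ is a nonzero multiple of the character of the corresponding endpoints, times $\ell$ if $v$ is visible. These vectors are independent.

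Injectivity on $\mathcal Q$ at a real $\theta$ is equivalent to nonsingularity of the Fisher information. It remains to prove uniqueness.

***Step 1: a local correspondence.*** The map $Z(\theta)=\mathsf M_\theta1$ is polynomial on the algebraic torus of exponentiated coefficients, and its differential is $\mathsf M_\theta|_{\mathcal Q}$. Let $\mathcal B$ be the proper subvariety where one of the injectivity statements fails. The Zariski closure $\mathcal X$ of the image of $Z$ is irreducible of dimension $\dim\mathcal Q$. Hence $\mathcal X_0=\overline{Z(\mathcal B)}\cup\operatorname{Sing}\mathcal X$ is a proper closed subcone of $\mathcal X$, and $Z(\theta)\notin\mathcal X_0$ for almost every real parameter.

Let $\theta_0$ be such a parameter, and let a real $\theta_1$ have the same visible law. After adding a constant to $\theta_1$, we have $Z(\theta_0)=Z(\theta_1)$. Neither point is in $\mathcal B$, so $Z$ maps a neighborhood of each biholomorphically onto a neighborhood in $\mathcal X$. This gives a ball $\Omega\ni\theta_0$ and a biholomorphism $\sigma$ on $\Omega$ with
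$$\sigma(\theta_0)=\theta_1,\qquad Z\circ\sigma=Z,$$
such that $\Omega$ and $\sigma(\Omega)$ avoid $\mathcal B$.

For $F\in\mathcal Q$, write $F'=d\sigma_\theta(F)\in\mathcal Q$, which may depend on $\theta$. Let $\partial_G$ denote differentiation in $\theta$ in the direction $G\in\mathcal Q$. Differentiating once and twice gives
$$\mathsf M_\theta F=\mathsf M_{\sigma(\theta)}F',\qquad \mathsf M_\theta(FG)=\mathsf M_{\sigma(\theta)}(F'G'+\partial_GF').\tag{1}$$
Thus, whenever $FG\in\mathcal Q$,
$$\mathsf M_{\sigma(\theta)}\big(F'G'+\partial_GF'-(FG)'\big)=0.\tag{2}$$

Call $v$ *matched* if $x_v'$ is one fixed literal, at a vertex $v'$, throughout $\Omega$. By (1), $1'=1$. Also $x_v'=x_v$ for $v\in V$, because multiplication by $x_v$ commutes with $\mathsf M_\theta$.

***Step 2: neighbors of a matched vertex are matched.*** Let $v$ be matched and $u\in N(v)$. Take literals $\ell$ at $v$ and $\rho$ at $u$.

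Equation (2) with $F=\ell$ and $G=\ell\rho$, together with (C1), gives $\ell'(\ell\rho)'=(\ell\rho)'$. Hence $(\ell\rho)'=\ell'\eta$, where $\eta$ is affine in $x_{N(v')}$. Equation (2) with $F=G=\ell\rho$, together with (C2), shows that $\eta^2$ is also affine. So $\eta$ involves at most one variable. It is not constant, since $d\sigma$ is injective. It therefore depends on exactly one neighbor $u'$ of $v'$, which by continuity is the same throughout $\Omega$.

Choose $j\in N(u)\setminus\{v\}$ and put $G=(1-\rho)x_j$. We claim that
$$\ell'G'\text{ is not the product of }\ell'\text{ with a function of }x_{u'}.\tag{3}$$
Otherwise $\ell'G'=(\ell\varphi)'$ for a function $\varphi$ of $x_u$. Then (1) gives $\mathsf M_\theta(\ell G)=\mathsf M_\theta(\ell\varphi)$, contradicting (C1).

Since $\ell\rho G=0$, equation (2) and (C1) give $\ell'(\eta G'+\partial_G\eta)=0$. By (3), $\eta$ must vanish at one value of $x_{u'}$. The same argument for $1-\rho$ shows that $1-\eta$ vanishes at one value. So $\eta$ is a literal, fixed throughout $\Omega$, and $\ell'\eta G'=0$.

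Let $\eta_1,\eta_0$ be the literals obtained from $\ell=x_v$ and $\ell=1-x_v$. Let $G'_1,G'_0$ be the restrictions of $G'$ to $x_v'=1$ and $x_v'=0$. Then $G_i'=(1-\eta_i)\varphi_i$, where $\varphi_i$ is affine in the neighbors, other than $v'$, of the vertex of $\eta_i$. By (3), $\varphi_1$ involves some variable $x_z$. The grid has no triangles, so $z\notin N(v')$.

The difference $G_1'-G_0'$ is affine in $x_{N(v')}$. Therefore $x_z$ has the same coefficient in $G_1'$ and $G_0'$. That coefficient is a nonzero multiple of $1-\eta_1$ and a multiple of $1-\eta_0$. Hence $\eta_0=\eta_1=\rho'$, and $u$ is matched with a neighbor of $v'$.

***Step 3: conclusion.*** By connectivity, every vertex is matched. The map $u\mapsto u'$ is injective because $d\sigma$ is injective and fixes $1$. It preserves edges and fixes $V$. So $\pi(x)=(x_u'(x))_{u\in U}$ is a symmetry. For every small affine function $F$, we have $\sigma(\theta_0+F)=\theta_1+F\circ\pi$. Summing the coordinates of $Z$ gives
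$$\sum_xe^{\theta_0(x)+F(x)}=\sum_xe^{\theta_1(x)+F(\pi(x))}.$$
The functions $e^F$ span all functions on $\{0,1\}^U$, so $\theta_1=\theta_0\circ\pi$. ∎

### A.2 Gauss sums

Let $A$ be a symmetric $U\times U$ matrix with entries in $\{0,1\}$, whose off-diagonal entries vanish outside $E$. Kernels and linear equations for $A$ are taken over $\mathbb F_2$. Suppose that
$$\ker A=\{x^c:c\in\mathbb F_2^k\},\qquad x_z^c=c\cdot a_z,$$
and that $(a_z)_{z\in V}$ is a basis of $\mathbb F_2^k$. We call $a(S)=\sum_{z\in S}a_z$ the *label* of $S$.

We have $\mathbb F_2^U=\ker A\oplus\mathbb F_2^H$, so $A_{HH}$ is invertible. Let $g_S$ be the unique vector supported on $H$ with $Ag_S=1_S$ on $H$. It is linear in $1_S$. Moreover,
$$a(S)=0\quad\Longrightarrow\quad Ag_S=1_S\text{ on all of }U,\tag{4}$$
because the difference is supported on $V$ and orthogonal to $\ker A$.

**Lemma A.2.** *Suppose that $V$ does not separate $\mathcal S$. Then there are a set $I$ with $a(\mathcal S)\subseteq I\subseteq\mathbb F_2^k$ and $|I|\le|\mathcal S|$, a class $\mathcal C=\{S\in\mathcal S:a(S)=b\}$ with $|\mathcal C|\ge2$, and a nonzero $\kappa\in\mathbb C^{\mathcal C}$, such that*
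$$\psi(z):=\sum_{S\in\mathcal C}\kappa_S(-1)^{g_S(z)}=0\qquad\text{whenever }b+a_z\notin I.$$

*Proof.* The form $q(x)=x^\top Ax \bmod 4$ is well defined on $\mathbb F_2^U$ and satisfies $q(x+y)=q(x)+q(y)+2x^\top Ay$. Put $\gamma_S=\sum_{g\in\mathbb F_2^H}\mathrm i^{q(g)}\chi_S(g)$. Invertibility of $A_{HH}$ gives
$$|\gamma_\emptyset|^2=\sum_{y\in\mathbb F_2^H}\mathrm i^{q(y)}\sum_{g\in\mathbb F_2^H}(-1)^{g^\top Ay}=2^{|H|}.$$
Completing the square gives
$$\gamma_S=\mathrm i^{-q(g_S)}\gamma_\emptyset\ne0,\qquad \gamma_{S\triangle\{z\}}=\gamma_S\,\mathrm i^{-q(g_{\{z\}})}(-1)^{g_S(z)}.\tag{5}$$

For small $t\in\mathbb C^U$, we have $\mathrm i^{q}\prod_z(1+t_z\chi_{\{z\}})=e^\theta$ for some $\theta\in\mathcal Q$. Write $x=x^c+g$ and $t^R=\prod_{z\in R}t_z$. Then
$$(\mathsf M_\theta\chi_S)(x^c_V)=\mathrm i^{q(x^c)}\sum_{R\subseteq U}t^R\gamma_{S\triangle R}(-1)^{c\cdot a(S\triangle R)} .$$
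Divide by $\mathrm i^{q(x^c)}$ and take the Fourier transform in $c$. We obtain a polynomial matrix $J(t)$ whose column $S$ is $\sum_Rt^R\gamma_{S\triangle R}\,\mathbf e_{a(S\triangle R)}$, where the $\mathbf e_b$ are coordinate vectors. By hypothesis, $J(t)$ is never injective.

On the Zariski open set where the rank is maximal, $\mathcal K(t)=\ker J(t)$ and $\mathcal I(t)=\operatorname{im}J(t)$ define rational maps to Grassmannians. Differentiating a local section of the kernel gives $(\partial J/\partial t_z)\mathcal K(t)\subseteq\mathcal I(t)$.

A rational map from affine space to a projective variety extends to the generic point of any hyperplane. We can therefore send the variables $t_z$ to zero one after another. The limits $\mathcal K\neq0$ and $\mathcal I$ satisfy $\dim\mathcal I\le|\mathcal S|$ and
$$J(0)\mathcal K=0,\qquad\operatorname{im}J(0)\subseteq\mathcal I,\qquad\frac{\partial J}{\partial t_z}(0)\,\mathcal K\subseteq\mathcal I.\tag{6}$$

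For each $c$, the substitution $t_z\mapsto(-1)^{c\cdot a_z}t_z$ leaves these limits unchanged. It multiplies entry $(b,S)$ of $J$ by $(-1)^{c\cdot b}(-1)^{c\cdot a(S)}$. So $\mathcal I$ and $\mathcal K$ are invariant under the corresponding diagonal sign matrices. Consequently $\mathcal I=\operatorname{span}\{\mathbf e_b:b\in I\}$ for some $I$, and $\mathcal K$ contains a nonzero vector $\tilde\kappa$ supported on one class. Put $\kappa_S=\tilde\kappa_S\gamma_S$. By (5), the three relations in (6) give, respectively, $|\mathcal C|\ge2$, $a(\mathcal S)\subseteq I$, and the claim about $\psi$. ∎

### A.3 Column maps

Give $\mathbb F_2^h\oplus\mathbb F_2^h$ the form $\omega((\alpha,\beta),(\alpha',\beta'))=\alpha\cdot\beta'+\beta\cdot\alpha'$, and let $\mathrm{Sp}_h$ be its symplectic group. The pair $(\alpha_i,\beta_i)$ is *wire* $i$. We use two standard facts [14]. Every element of $\mathrm{Sp}_h$ is a product of at most $4h$ transvections $\tau_y(s)=s+\omega(s,y)y$. Every injective, form-preserving linear map from a subspace into the whole space extends to an element of $\mathrm{Sp}_h$ (Witt's theorem).

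Let $\Gamma$ be the adjacency matrix of the path on $h\ge2$ vertices. A diagonal matrix $D$ defines the symplectic *column map* $(\alpha,\beta)\mapsto(\beta,\alpha+(\Gamma+D)\beta)$.

**Lemma A.3.** *There is a constant $C_1$ such that a product of at least $C_1h^6$ column maps, with independent uniform diagonals, takes every value in $\mathrm{Sp}_h$ with probability between $1/(2|\mathrm{Sp}_h|)$ and $2/|\mathrm{Sp}_h|$.*

*Proof.* Put $P_i=(e_i,0)$, $Q_i=(0,e_i)$ and $Y_i=P_{i-1}+Q_i+P_{i+1}$, with $P_0=P_{h+1}=0$. Let $\Xi$ be the column map with $D=0$. A general column map is $\Xi K$, where $K=\prod_i\tau_{P_i}^{D_{ii}}$. We have $\Xi P_i=Q_i$, $\Xi^{-1}P_i=Y_i$, and
$$\Xi K_3\,\Xi K_2\,\Xi K_1=\Xi^2(\Xi^{-1}K_3\Xi)\,K_2\,(\Xi K_1\Xi^{-1})\,\Xi .$$
Thus three steps of the walk act on $L^2(\mathrm{Sp}_h)$ as $\Pi_Y\Pi_P\Pi_Q$, preceded and followed by isometries. Here $\Pi_P$ is the orthogonal projection that averages over the group generated by the $\tau_{P_i}$, and similarly for $Q$ and $Y$.

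Any nonzero vector can be moved to $P_1$ by $O(h)$ of these transvections. Indeed, $\tau_{P_i}$ and $\tau_{Q_i}$ generate all permutations of the nonzero values of wire $i$. Let $j\ge2$ be the last nonzero wire. If wire $j-1$ is zero, set wire $j$ to $Q_j$ and wire $j-2$ to $0$ or $P_{j-2}$, and apply $\tau_{Y_{j-1}}$. Now wires $j-1$ and $j$ are both nonzero. Set them to $P_{j-1}$ and $P_j$, set wire $j-2$ to $0$ or $P_{j-2}$, and apply $\tau_{Y_{j-1}}$. This clears wire $j$.

By conjugation, every transvection has word length $O(h)$. So every group element has word length $O(h^2)$.

Let $\varphi$ have mean zero and norm one, and write $\|\Pi_Y\Pi_P\Pi_Q\varphi\|^2=1-\epsilon^2$. Each projection moves its argument by at most $\epsilon$. Each generator therefore moves $\varphi$ by at most $6\epsilon$, and each group element moves it by $O(h^2\epsilon)$. Averaging over the group gives $1=O(h^2\epsilon)$. Three steps thus contract mean-zero functions by a factor $1-\Omega(h^{-4})$. Since $|\mathrm{Sp}_h|\le2^{4h^2}$, the lemma follows. ∎

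## B Proof of Theorem 1

For part (b), the visible laws lie in a simplex of dimension $2^{|V|}-1<3n^2$. The differential is therefore never injective. Its rank is locally constant at almost every $\theta$, and the fibers there have positive dimension.

For part (a), fix an edge $uv$ and write $\mathcal S=\mathcal S_{uv}$. By Proposition A.1, it suffices to show that the $k$ distant vertices separate $\mathcal S$. From now on $V$ consists of just these vertices. Set
$$r=10k,\qquad w=200r,\qquad L=\lceil C_1(4w)^6\rceil .$$

### Step 1: A random matrix

**Tiles.** Partition the rows into intervals of height between $w$ and $2w$, called *bundles*, with $u$ in a middle row of its bundle. Partition the columns into intervals of length between $7L$ and $14L$, called *rounds*. Number the bundles and the rounds consecutively from $1$, so that rounds $1,2,3$ avoid $V$.

In round 1, pair the bundles as $(1,2),(3,4),\dots$. In round 2, pair them as $(2,3),(4,5),\dots$, without wrapping around. The other rounds have no pairs. A *tile* is the product of a round with a pair or with an unpaired bundle. The tiles of one bundle in rounds $4,5,\dots$ form its *strip*.

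The entry of $A$ is $1$ on every horizontal edge. On a vertical edge it is $1$ exactly when both ends lie in the same tile. Only the diagonal remains to be chosen.

Write $x_t$ for column $t$ of $x$. Within a tile, the equation $Ax=0$ on column $t$ says that $(x_t,x_{t+1})$ is the image of $(x_{t-1},x_t)$ under a column map. A *node* $\nu$ is a bundle together with the first column $t$ of a round. The *state* of $x$ at $\nu$ is $(x_{t-1},x_t)$ restricted to that bundle. The product of a tile's column maps, its *transfer map*, takes the states at its input nodes to the states at its output nodes.

**Reference maps.** Call the first $r$ wires of each bundle *traveling*. Each tile receives a reference map $W$.

- A paired tile swaps the traveling wires of its two bundles.
- In round 3, apply $(\alpha_i,\beta_i)\mapsto(\alpha_i+\beta_i,\beta_i)$ to wires $1,\dots,k$ of bundle 1.
- Also in round 3, apply $(\alpha_i,\beta_i)\mapsto(\beta_i,\alpha_i+\beta_i)$ to wires $k+1,\dots,r$ of bundle 1 and to all non-traveling wires. This map has no nonzero fixed vector.
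- Everywhere else, $W$ is the identity.

The two layers of swaps use each adjacent transposition once, so they permute the bundles in a single cycle. Hence the periodic solutions of the reference system are indexed by $c\in\mathbb F_2^k$. At every node they equal $(c,0)$ on the first $k$ wires and zero on the others. Call this state $\iota_\nu(c)$.

**Randomization.** Draw an independent uniform symplectic map $\Phi_\nu$ at every node. Using an independent seed for each tile, draw its diagonal uniformly subject to its transfer map being $\Phi_{\rm out}W\Phi_{\rm in}^{-1}$. For a paired tile, $\Phi_{\rm in}$ and $\Phi_{\rm out}$ are direct sums. Lemma A.3 shows that such diagonals exist.

Then $\ker A=\{x^c\}$, where $x^c$ has state $\Phi_\nu\iota_\nu(c)$ at $\nu$. This defines the labels $a_z\in\mathbb F_2^k$.

**Long labels.** Fix a strip $B$ and $c\in\mathbb F_2^r$. Place $(c,0)$ on the traveling wires at the right end of $B$, and follow the reference maps around the cycle to the left end of $B$. Every node not interior to $B$ receives a state $\iota^B_\nu(c)$, and each $\iota_\nu^B$ is linear and injective.

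The states $\Phi_\nu\iota_\nu^B(c)$ define a vector $x^{B,c}$, set to zero on the inner columns of $B$, such that $Ax^{B,c}$ is supported in $B$. For $z\notin B$, define the *long label* $a_z^B\in\mathbb F_2^r$ by $x_z^{B,c}=c\cdot a_z^B$, and extend it additively to sets. Since $x^{B,c}\cdot Ag=g\cdot Ax^{B,c}$,
$$Ag=1_S,\quad S\cap B=\emptyset,\quad a^B(S)\ne0\quad\Longrightarrow\quad g\not\equiv0\text{ on }B.\tag{7}$$

**Independence.** Both kinds of label of a feature depend only on the seeds of the tiles meeting it and on the $\Phi_\nu$ at their nodes. Two features are *linked* if these sets of variables intersect. Each feature is linked to at most $\Delta=O(\log^7n)$ features, including itself. Linked vertices are at distance $O(\log^6n)$, so distinct vertices of $V$ are unlinked.

If $Ag=0$ on a strip $B$, then applying $\Phi_\nu^{-1}$ to the state of $g$ gives the same vector $s$ at all nodes of $B$. Thus $g(z)=\xi_z(s)$ for a random linear functional $\xi_z$. In a tile of $B$, the map $\Phi_{\rm in}$ is independent of $\Phi_{\rm out}\Phi_{\rm in}^{-1}$, and hence of the tile's diagonal. Therefore
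$$\xi_z\text{ is uniform among the nonzero functionals.}\tag{8}$$

### Step 2: Labels are spread out

A *slab* is an interval $[t_1,t_2]$ of at most $28L$ columns. A *local solution* is a function on columns $t_1-1,\dots,t_2+1$ that satisfies $Ax=0$ on the slab. A subset $R$ of the slab is *null* if $\sum_{z\in R}x_z=0$ for every local solution.

**Lemma B.1.** *Let $R$ be a nonempty subset of a slab, contained in $f\cup f'\cup\{u,v\}$ for features $f,f'$. If the diagonal entries on the slab are independent and uniform, then $R$ is null with probability at most $2^{-r}$.*

*Proof.* Solve $Ag=1_R$ on the slab from left to right, starting from $g_{t_1-1}=g_{t_1}=0$. By symmetry of $A$, every local solution satisfies
$$\sum_{z\in R}x_z=x_{t_2}\cdot g_{t_2+1}+x_{t_2+1}\cdot g_{t_2}.$$
So $R$ is null exactly when $g_{t_2}=g_{t_2+1}=0$.

Split $R$ into at most three disjoint *pieces*, each a vertex or an edge, such that one of them lies in $\{u,v\}$ if there are three.

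*Case 1: the extreme columns of $R$ are at least $5r$ apart.* After a left-right reflection if needed, one piece starts in a column $t$ and all the other points lie in columns beyond $t+2r+2$. After an up-down reflection if needed, this piece has top row $j$, and rows $j,\dots,j+2r$ lie in one bundle.

The support of $g$ grows by at most one row per column, and its upper front cannot cancel. Hence, whatever the diagonal, $g$ equals $1$ at the sites
$$z_i=(t+1+i,\ j+i),\qquad0\le i<2r.$$
Fix the diagonal except at $z_r,\dots,z_{2r-1}$. Suppose that two different choices at these sites both make $R$ null, with matrices $A,\tilde A$ and solutions $g,\tilde g$. Then $A(g+\tilde g)=(A+\tilde A)\tilde g$ is the indicator of the sites where the choices differ.

Let $z_i$ be the first such site. Solving from the left, the lower front of $g+\tilde g$ descends one row per column. In column $t+2r+1$ it has value $1$ at row $j+2i-2r+1>j$. Solving from the right, $g+\tilde g$ vanishes in that column. This is a contradiction, so at most one of the $2^r$ choices makes $R$ null.

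*Case 2: the extreme columns are less than $5r$ apart.* We show that $R$ is never null. Otherwise $g\ne0$ is supported between those columns and within $5r$ rows of $R$. It occupies at most $3(10r+2)$ rows.

Split its support wherever two consecutive rows are empty, and let $g^*$ be one nonzero part. Then $Ag^*$ is supported in $R$, and the bounding rectangle of $g^*$ has height less than $w/3$.

The vector $Ag^*$ equals $1$ at a point just left of this rectangle and at a point just right of it. It also equals $1$ at a point just above it, unless the top row of the rectangle is the top row of a bundle. The analogous statement holds below. By the height bound, at most one of these two exceptions occurs.

The points obtained are pairwise nonadjacent, so they lie in different pieces. There are at least three, so one is $u$ or $v$. Since $u$ lies in the middle of its bundle, neither exception then occurs. We get four points in different pieces, which is impossible. ∎

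**Lemma B.2.** *Let $C_0=2^{38}$. For distinct $S,S'\in\mathcal S$, distinct features $f,f',f''$, and any target value $b$,*
$$\Pr[a(S\triangle S')=b]\le C_02^{-k},\qquad\Pr[a(f)=a(f')=a(f'')]\le C_04^{-k}.$$
*If $S$ and $S'$ avoid a strip $B$, then also $\Pr[a^B(S\triangle S')=b]\le C_02^{-r}$.*

*Proof.* Each event involves at most six vertices. In every round, choose $L$ consecutive columns that avoid them. The remaining columns form slabs, one around each boundary between rounds.

For a set $R$ of these vertices, propagate each vertex to the boundary in its slab. This expresses $\sum_{z\in R}x_z$ as a sum of linear functionals $\lambda_\nu(R)$ of the states at no more than twelve nodes. The tuple $\lambda(R)$ is linear in $1_R$, and it is zero only if the part of $R$ in each slab is null. It depends only on the diagonal entries outside the chosen columns, in at most six tiles. Moreover,
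$$a(R)=\sum_\nu\lambda_\nu(R)\circ\Phi_\nu\circ\iota_\nu,$$
and the same formula with $\iota_\nu^B$ gives $a^B(R)$.

By Lemma A.3 and Bayes' rule, conditioning on a tile's transfer map multiplies the probability of any assignment outside the chosen columns by at most $4$. At a cost of a factor $4^6$, we may therefore take these entries to be independent, uniform and independent of the $\Phi_\nu$.

Given these entries, the functionals needed at one node span a space of dimension at most two. By Witt's theorem, the restriction of $\lambda\mapsto\lambda\circ\Phi_\nu$ to that space is uniform among injective form-preserving maps. These make up at least a quarter of all linear maps. At a further cost of $4^{12}$, we may replace the restrictions by independent uniform linear maps.

Since $\iota_\nu$ and $\iota_\nu^B$ are injective, sets with linearly independent tuples $\lambda(R)$ now have independent uniform labels. By Lemma B.1, $\lambda(S\triangle S')=0$ has probability at most $2^{-r}$. The tuples $\lambda(f\triangle f')$ and $\lambda(f\triangle f'')$ are dependent with probability at most $3\cdot2^{-r}$, since their sum is $\lambda(f'\triangle f'')$. The three bounds follow. ∎

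### Step 3: Choosing the matrix

Put $\delta=2^{-22}$, so that $C_0n^22^{-k}\le\delta$, and put $m=20\delta n^2$. We show that the following properties hold together with positive probability.

**P1.** The labels of $V$ form a basis of $\mathbb F_2^k$.

**P2.** Every nonempty $S\in\mathcal S$ has $a(S)\ne0$.

**P3.** For every $b$, at most $m$ ordered pairs of distinct features have $a(f)+a(f')=b$.

**P4.** No label belongs to more than $k\Delta$ features.

**P5.** For every strip $B$, distinct members of $\mathcal S$ that avoid $B$ have distinct long labels. Any four distinct features that avoid $B$ and share a label have long labels with nonzero sum.

**P6.** If $Ag=0$ on a strip $B$ and $g\not\equiv0$ on $B$, then the average of $(-1)^{g(z)}$ over $B$ has absolute value at most $n^{-1/4}$.

*Properties P1 and P2.* The labels of $V$ are independent. By (8), each is within $2^{-w}$ of uniform in total variation. So P1 has probability at least $\prod_{i\ge1}(1-2^{-i})-o(1)>0.28$. By Lemma B.2, P2 fails with probability at most $13\delta$. Each remaining property fails with probability $o(1)$, as we now show.

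*Property P3.* Let $m_b$ be the number of pairs. Expand $\mathbb E\,m_b^{2k}$ as a sum over sequences of $2k$ pairs. Call a pair *fresh* if one member, say $f$, is at distance at least three in the link graph from every member of the earlier pairs.

If the other member $f'$ is linked to $f$, the event for this pair is independent of the earlier events. Otherwise $a(f)$ is independent of $a(f')$ and the earlier events jointly. Either way, a fresh pair has conditional probability at most $C_02^{-k}$. At each position there are at most $(4k\Delta^2)^2$ choices that are not fresh. Hence
$$\mathbb E\,m_b^{2k}\le\big(9\delta n^2+(4k\Delta^2)^2\big)^{2k}\le(m/2)^{2k}.$$
Markov's inequality and a union bound over $b$ give failure probability at most $2^{-k}$.

*Property P4.* A violation contains $k$ pairwise unlinked features with a common label. This has probability at most $2^k(3\delta)^k$.

*Property P5.* The first assertion fails with probability $O(n^52^{-r})$, and $2^{-r}\le n^{-20}$. There are $O(n^2\Delta^2)$ triples of features that are connected in the link graph. The probability that one of them has a common label is $O(n^2\Delta^24^{-k})$.

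A quadruple with no connected triple splits into independent components of size at most two. Conditioning on all but one component shows that its long labels sum to zero with probability at most $C_02^{-r}$. Summing over strips and quadruples gives $O(n^92^{-r})$.

*Property P6.* Fix $B$ and a nonzero state $s$. By (8), the average of $(-1)^{\xi_z(s)}$ has mean of absolute value at most $2^{-w}$. It depends on $O(n/L)$ independent variables, and each changes it by $O(L/n)$. The bounded differences inequality gives failure probability $\exp(-\Omega(n^{1/2}/L))$. There are at most $n2^{4w}=n^{O(1)}$ choices of $(B,s)$.

Fix a matrix $A$ that satisfies P1–P6.

### Step 4: Separation

Suppose that $V$ does not separate $\mathcal S$. By P1, Lemma A.2 applies and gives $I$, $b$, $\mathcal C$, $\kappa$ and $\psi$. Normalize $\|\kappa\|_2=1$. We bound the support of $\psi$ from both sides.

**The support is small.** Apart from the four sets $T\subseteq\{u,v\}$, each member of $\mathcal S$ is uniquely of the form $f\cup T$, with $f$ a feature disjoint from $\{u,v\}$. Let $\mathcal S_1$ consist of these members.

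We have $b\ne a(T)$ for every $T$, since otherwise P2 would force $\mathcal C=\{T\}$. In particular $\mathcal C\subseteq\mathcal S_1$.

If $b+a_z=a(f\cup T)$, it follows that $f\ne\{z\}$. By P3, at most $4m$ vertices therefore have $b+a_z\in a(\mathcal S_1)$.

By P2 and P3, at most $16m$ pairs of distinct members of $\mathcal S_1$ share a label. Hence $|I\setminus a(\mathcal S_1)|\le16m+4$. At most $m$ pairs of distinct vertices share a label, so at most $17m+4$ vertices have $b+a_z\in I\setminus a(\mathcal S_1)$. Altogether,
$$|\operatorname{supp}\psi|\le21m+4<n^2/9000.\tag{9}$$

**The support is large.** By P4, $|\mathcal C|\le4k\Delta=O(\log^8n)$. The strips that avoid every member of $\mathcal C$ therefore cover $(1-o(1))n^2$ vertices. Let $B$ be such a strip, and write $\langle\cdot\rangle$ for the average over $B$.

For distinct $S,S'\in\mathcal C$, statements (4), (7), P5 and P6 give $|\langle(-1)^{g_S+g_{S'}}\rangle|\le n^{-1/4}$. Thus
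$$\langle|\psi|^2\rangle\ge1-|\mathcal C|n^{-1/4}=1-o(1).$$

Write $\psi=\sum_T\psi_T$, grouping the members of $\mathcal C$ by their intersection $T$ with $\{u,v\}$. Within one group, the features $f$ share a label. The same four statements show that the average of $(-1)^{g_{S_1}+\dots+g_{S_4}}$ has absolute value at most $n^{-1/4}$, unless the four members coincide in pairs. Hence
$$\langle|\psi_T|^4\rangle\le3+|\mathcal C|^2n^{-1/4}\le4 .$$
The triangle inequality gives $\langle|\psi|^4\rangle\le4^5$. By Cauchy–Schwarz, $\psi$ is nonzero on a fraction at least $\langle|\psi|^2\rangle^2/\langle|\psi|^4\rangle$ of $B$. Summing over the strips gives
$$|\operatorname{supp}\psi|\ge(1-o(1))\,n^2/1024,$$
which contradicts (9).

So $V$ separates $\mathcal S_{uv}$ for every edge $uv$, and Proposition A.1 completes the proof of Theorem 1. ∎

### Proof of Corollary 2

A uniform $k$-subset of $V$ is a uniform $k$-subset of $U$. It contains two vertices at distance less than $(\log n)^7$ with probability $O(k^2(\log n)^{14}/n^2)$.

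The grid has $8n^2$ automorphisms, and each nontrivial one fixes at most $2n$ vertices. The probability that a nontrivial one fixes $V$ pointwise is thus at most $8n^2(2/n)^k$.

Outside these two events, Theorem 1(a) applies and the only symmetries are flips. By Gibbs' inequality, the maximizers of $l$ are the parameters with the same visible law as $\theta^\circ$. The $2^{|H|}$ flips give distinct parameters when all couplings are nonzero, because flipping a nonempty subset of $H$ negates the couplings on its boundary. At each maximizer the Hessian of $l$ is minus the Fisher information, which flips keep nonsingular. ∎
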